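\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{CCN Interest Forwarding Achieves Network Capacity\\ without Control Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interest forwarding in a Content Centric Network (CCN) where every router learns from its own answered interests and the delays are created by queues. We give a parameter-free $\eps$-greedy algorithm in which routers exchange no control information, and prove that it is throughput optimal on general directed networks with any number of content prefixes. The model has one unlimited queue per link and prefix, bounded traffic per slot, fixed repositories, no aggregation, and answers that return within a bounded time once the interest is served.

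If stochastic or adversarial traffic fits the link capacities with some slack, then backlog and delay have stretched exponential tails, uniformly in time. These bounds start at an exponentially large threshold. Under arbitrary traffic and link failures, the number of interests served in $T$ slots is at most $O(T\ln\ln T/\ln T)$ below that of a clairvoyant controller with bounded buffers. With one prefix, the algorithm only chooses next hops. With two prefixes that share FIFO queues on links of varying capacity, no choice of next hops based on local observations guarantees stability, even in an acyclic network at arbitrarily low load.
\end{abstract}

\noindent\textbf{Key-words:} Content Centric Networks, Interest Forwarding, Multi-Armed Bandits with Delays, Throughput Optimality, Backpressure

\section{Introduction}

In the CCN architecture \cite{Jetal09}, a user asks for a chunk of content by issuing an interest. Routers pass the interest on until it meets a copy of the chunk, and the chunk comes back through the same routers. Each router therefore sees which of its interests are answered, and when. A basic question about this architecture is whether these observations suffice to route well.

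Avrachenkov and Jacko \cite{AJ12} treated the choice of an outgoing link, or face, as a Multi-Armed Bandit (MAB) problem in which the cost of an action is also the delay of its feedback. They considered one router whose neighbours reply with i.i.d.\ delays. Nearly matching regret bounds for that model are now known \cite{SCLM25}. There are also multi-hop bandit models \cite{TZCPJ,Hou24}, in which the costs do not depend on the load. In a loaded network, however, the neighbours are learners too, and the delays are caused by the decisions of all the routers. The identity of cost and delay then becomes a serious obstacle, because the longer a queue is, the older is the information about it.

The standard way to use the full capacity of a network is backpressure \cite{TE92,AL94}. It also works for adversarial traffic \cite{AKOR00}, it competes with clairvoyant controllers in overload \cite{ABS03}, and it has been adapted to CCN \cite{VIP}. It requires each router to be told the queue lengths of its neighbours. When routes are fixed, this exchange can be avoided \cite{JJS-local,BDW}, and queue lengths can be replaced by delays \cite{JJS-delay}. For dynamic routing with unknown rates in acyclic networks, Xie and Jin \cite{XJ} give a centralized multi-class policy, and a decentralized single-class policy that reads the downstream queues. Carofiglio et al.\ \cite{CGMPW13} derive forwarding by numbers of pending interests from an optimization model with congestion control at the receivers. We know of no earlier proof that hop-by-hop dynamic routing reaches the capacity region of a general network when a router sees only its own queues and its own answers.

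In this work we give such a proof, for a model with per-prefix queues and a bounded return time of the chunks. A router counts, on each face, the interests assigned \emph{after the latest one that has been answered}, and it is $\eps$-greedy with respect to this count. Each link shares its capacity among the prefixes by means of the same counts. Nothing is written into the packets, and no packet is added or duplicated. The routers need not know the topology, the traffic rates or the size of the network. We show that the network is stable for traffic strictly inside the capacity region. For arbitrary traffic, its throughput is asymptotically at least that of any clairvoyant controller with bounded buffers. We also show that the sharing rule cannot be replaced by FIFO as soon as there are two prefixes. Our backlog bounds are exponential, whereas those of backpressure are polynomial, and we do not know whether this is necessary.

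Three ingredients are borrowed. Exploration with a decreasing probability comes from \cite{ACF02,AJ12}. Counting from the highest acknowledged packet is the forward acknowledgement rule of TCP \cite{MM96}. Differences of logarithms of queue lengths were used as link weights by Ghaderi, Ji and Srikant \cite{GJS}, who exploited their insensitivity to constant factors. Our main new step shows that the local counts track, on the logarithmic scale, the \emph{current} bottleneck of the best path to the content, although the feedback is delayed by the queues themselves.

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:local} bounds the regret of the local decisions, and Section~\ref{sec:opt} deduces throughput optimality. Section~\ref{sec:fifo} contains the impossibility result, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the Appendix.

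\section{Model and interest forwarding strategy}
\label{sec:model}

The network is a directed graph with $n$ routers and $m$ links. There are $M$ prefixes. Prefix $p$ is stored at a set $R_p$ of routers, its repositories. Its interests may use a set $E_p$ of links, none of which leaves $R_p$. We assume that from every router some path in $E_p$ leads to $R_p$. The links of $E_p$ that leave a router are its \emph{faces} for $p$. Cycles are allowed, so $E_p$ need not be computed by a routing protocol. An interest that comes back to a router is forwarded again.

Each link $e$ has an unlimited FIFO queue for each prefix $p$ that may use it. Let $q_e^p(t)$ be its length at the beginning of slot $t\in\{0,1,\dots\}$. The \emph{backlog} is $Q(t)=\sum_{e,p}q_e^p(t)$, and $Q(0)=0$. Slot $t$ has three steps.
\begin{enumerate}
\item Each link $e$ transmits at most $c_e(t)\in\{0,1,2,\dots\}$ interests.
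\item The transmitted interests reach the ends of their links, and $A_v^p(t)$ new interests of prefix $p$ arrive at each router $v\notin R_p$. An interest that reaches one of its repositories is \emph{served} and leaves the network. The others are \emph{assigned} to faces, one at a time, and join the corresponding queues.
\item Answers are received. An interest served in slot $t$ is \emph{answered}, at each router that has assigned it, in this step of one of the slots $t,\dots,t+D$.
\end{enumerate}
We assume $\sum_e c_e(t)+\sum_{v,p}A_v^p(t)\le\Lambda$ for an integer $\Lambda\ge1$. The \emph{input} consists of the arrivals, the capacities, the order of the assignments and the return times. It may be chosen by an adversary who sees the past but not the future random draws of the routers. Ties are broken arbitrarily.

As in \cite{VIP}, the capacity for interests stands for the rate at which the reverse link can carry chunks, so that congestion appears in the queues of interests. Only the return trip is bounded by $D$. The time until an interest is served has no a priori bound. We do not model caching, aggregation or expiry of interests. With packets in place of interests and acknowledgements in place of chunks, this is a usual multi-commodity network.

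A router numbers the successive entries into each of its queues. An interest that enters twice gets two numbers, and its answer applies to both. An entry is \emph{open} if its number exceeds the number of every answered entry of that queue. A queue is \emph{active} in a slot if it is nonempty at the beginning of the slot and its link has positive capacity. Router $u$ keeps the following quantities for each prefix $p$ and face $e$:
\begin{itemize}
\item $\nu_e^p$, the number of open entries, which is the index of the face;
\item $U_e^p=\nu_e^p-q_e^p$, the number of open entries that have been transmitted;
\item $\tau_e^p$, the number of active slots that have passed since the queue last transmitted, or since time $0$ if it never did;
\item $N_u^p$, the number of distinct interests that $u$ has assigned and that are not yet answered at $u$.
\end{itemize}

\paragraph{Algorithm Least Open Interests (LOI), at router $u$}
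\begin{enumerate}
\item \textbf{Initialization:} Set all counters to zero.
\item \textbf{in every slot $t$ do}
\item On each outgoing link $e$, rank the nonempty queues by decreasing value of
\[
W_e^p+\tau_e^p,\qquad\text{where}\quad W_e^p=\ln\Big(1+\frac{q_e^p}{1+U_e^p}\Big).
\]
Transmit from the first queue until it is empty, then from the second, and so on, up to $c_e(t)$ interests.
\item For each arriving interest of a prefix $p$ not stored at $u$, set $\eps=1/\ln(3+N_u^p)$. With probability $\eps$, explore: assign the interest to a uniformly random face. Otherwise assign it to a face with the smallest index $\nu_e^p$.
\item Update the counters after each transmission, assignment and answer.
\item \textbf{end for}
\end{enumerate}

No link idles while it has work. When $M=1$, step 3 involves no choice, and LOI is a pure forwarding strategy like those of \cite{AJ12}. Note that the index differs from the number of pending interests. One fresh answer closes all older entries, so interests stuck on a congested branch do not hide a clear path behind the same face.

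Throughout, $\Gamma$ and the constants in $O(\cdot)$ are bounded by fixed polynomials in $n,m,M,\Lambda,D$, and depend on nothing else.

\section{Analysis of the local decisions}
\label{sec:local}

We first say what the routers should be learning. For a router $v$ and a link $e=(u,v)\in E_p$, define the \emph{bottlenecks}
\[
B_v^p=\min_{\gamma}\max_{f\in\gamma}q_f^p,\qquad B_e^p=\max\{q_e^p,B_v^p\},
\]
where $\gamma$ ranges over the paths in $E_p$ from $v$ to $R_p$, and $B_v^p=0$ for $v\in R_p$. For $u\notin R_p$, $B_u^p$ is the minimum of $B_e^p$ over the faces of $u$. Put $\psi(z)=\ln(1+z)$ and
\[
\pi_v^p=\psi(B_v^p),\qquad g_e^p=\psi(B_e^p)-\pi_v^p,\qquad y_e=\max_{p:\,e\in E_p} g_e^p,
\]
with $y_e=0$ for a link that no prefix uses. Then
\begin{equation}\label{eq:dual}
g_e^p\ge0\quad\text{and}\quad y_e\ge\pi_u^p-\pi_v^p\qquad\text{for } e=(u,v)\in E_p.
\end{equation}
Unless we say otherwise, these quantities are evaluated at the beginning of the slot in question. The routers do not observe them.

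A router that saw the whole network could assign each interest to a face with the smallest bottleneck, and transmit the prefix with the largest gain $g_e^p$. We measure LOI against these choices. The \emph{forwarding regret} of an assignment of prefix $p$ to the face $e$ of $u$ is $\psi(B_e^p)-\pi_u^p$. The \emph{scheduling regret} of link $e$ in slot $t$ is $c_e(t)y_e(t)$ minus the sum of the gains $g_e^p(t)$ of the interests that it transmits.

Fix integers $s\ge0$, $x\ge\max\{3,\Lambda(D+1)\}$ and $1\le L\le x$. The \emph{frame} consists of the slots $s,\dots,s+L-1$. It is \emph{bounded} if $Q(t)\le x$ for $s\le t\le s+L$. Let $\Reg$ be the sum of all forwarding and scheduling regrets in the frame, and put
\[
\alpha=\big(m\ln(3+2x)\big)^{-n}.
\]

\begin{theorem}\label{thm:local}
Let all routers run LOI, with any input, and let $H\ge\psi(x)+M$ be an integer. The probability that the frame is bounded and $\Reg>\Gamma x\ln H$ is at most
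\[
\eta(x,H):=M(n+m)m^n\Lambda x\,\exp(-\alpha H)+\exp\Big(-\frac{x}{2\psi(2x)^2}\Big).
\]
\end{theorem}

A single decision can have regret of order $\ln x$. If $L$ is of order $x$ and $H$ is a suitable power of $\ln x$, the theorem gives an average regret of order $\ln\ln x$. The comparison is with the best decision in each slot, not with the best fixed face.

There are two reasons behind this result. First, exploration downstream sends some of a router's interests along every path. Those that took a path which is clear \emph{now} have mostly been answered. So an index cannot stay far above the current bottleneck, and it plays the role of a lower confidence bound. Second, an index can be far below the bottleneck only if the face has recently been used little. Such errors therefore affect few interests.

\section{Throughput optimality of the LOI algorithm}
\label{sec:opt}

Divide time into \emph{blocks} $\{iw,\dots,(i+1)w-1\}$ of $w$ slots. A \emph{flow} for a set of new interests spreads each of them, possibly fractionally, over the permitted paths from its point of arrival to its repositories. A block $I$ is \emph{$\delta$-feasible} if its new interests have a flow whose load on every link $e$ is at most $\sum_{t\in I}c_e(t)-\delta w$.

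\begin{theorem}\label{thm:stable}
Let all routers run LOI. Suppose that, for some $w\ge1$ and $0<\delta\le1$, each block is $\delta$-feasible with conditional probability at least $1-\delta/(16\Lambda)$, given the history before the block. Then, for every $t$,
\[
\PP[Q(t)\ge z]\le\exp\big(-z^{\delta/\Gamma}\big)\qquad\text{for all } z\ge(2w/\delta)^{\Gamma/\delta}.
\]
For every $i$ and $t$, the same bound holds for the time until the $i$-th new interest of slot $t$ is answered, taken as zero if there is no such interest. In particular, all moments of backlog and delay are bounded uniformly in time.
\end{theorem}

The hypothesis covers adaptive adversaries who keep every block $\delta$-feasible. It also covers arrivals and capacities that are i.i.d.\ over the slots, or driven by an exogenous finite irreducible Markov chain, when the mean arrival rates have a flow that loads every link strictly below its mean capacity. Indeed, one can route each block in the proportions of that flow, and the law of large numbers gives suitable $\delta$ and $w$. If the mean rates have no flow within the mean capacities, no policy is stable. Thus LOI is throughput optimal in the sense of \cite{TE92}. For one prefix, this means that the choice of faces alone attains the max-flow min-cut bound.

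The next result needs no feasibility assumption. The network may be overloaded, and links may have capacity zero for ever. Let $S(T)$ be the number of interests that LOI serves in the first $T$ slots. Let $S^*_\sigma(T)$ be the largest number that a central controller can serve with the same realized arrivals and capacities. The controller knows them in advance, and may reject, hold and route interests over the permitted links as it likes. It may keep at most $\sigma$ interests in the network between slots.

\begin{theorem}\label{thm:regret}
Let all routers run LOI, with any input, and let $T\ge3$. With probability at least $1-1/T$, for all $\sigma\ge1$,
\[
S(T)\ge S^*_\sigma(T)-\Gamma\,T\,\frac{\ln(\sigma\ln T)}{\ln T}.
\]
\end{theorem}

The loss is $o(T)$ whenever $\sigma=T^{o(1)}$. For fixed $\sigma$, this rate is tight for LOI up to the factor $\ln\ln T$. To see this, take a router that receives one interest per slot and has two links to repositories, of capacities $1$ and $0$. In expectation, exploration leaves at least $T/(2\ln(3+T))$ interests on the dead link.

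\section{Instability with shared FIFO queues}
\label{sec:fifo}

In \cite{AJ12}, the only decision is the face to which an interest is sent. We now ask whether this decision is enough for several prefixes. Suppose that each link has a single FIFO queue, shared by all prefixes, and transmits as much as it can. A \emph{local strategy} assigns each interest on arrival, using the history of the router's own arrivals, outgoing links and answers. It may be randomized, and it may know the network and the law of the input.

\begin{theorem}\label{thm:fifo}
For every $\rho\in(0,1)$ there is an acyclic network with two prefixes and $D=0$, in which only one router $u$ has a choice, between two faces, and for which the following holds. There are a block length $w$ and a random input with time-varying capacities $c_e(t)\ge1$, not depending on the strategy, such that with shared FIFO queues:
\begin{enumerate}
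\item[(a)] the new interests of every block have a flow that uses at most the fraction $\rho$ of the capacity of each link;
\item[(b)] if $u$ is told the current capacities of all links, it can keep the backlog bounded;
\item[(c)] under every local strategy, $\limsup_{t\to\infty}\EE[Q(t)]/\sqrt t>0$.
\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{thm:stable}, LOI with per-prefix queues is stable on this same input. Andrews et al.\ \cite[Theorem 9]{AFGZ} gave a network in which FIFO is unstable however the packets are routed. Here a stable routing exists by (b), and the obstacle is the delay of the feedback. A long queue hides the effect of the router's decisions. Its mistakes during that time form a burst, and the burst collects enough cross traffic to build a longer queue.

\section{Conclusion}
\label{sec:concl}

In our model, the answers that a CCN router receives in any case are enough to reach the capacity of the network. For one prefix, an $\eps$-greedy choice of faces achieves this. For several prefixes, the choice of faces is not sufficient in general, and a local rule for sharing each link completes it.

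Our bounds establish stability, but they are too large to predict delays in practice. It remains open whether a rule of this kind can have backlog polynomial in the size of the network and in $1/\delta$. It is also open whether the results extend to chunks that meet long queues on their way back.

\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary Material}

We use Azuma's inequality in the following form. If $Z_1,\dots,Z_J\in[0,b]$ are adapted and each has conditional mean at most $\mu$ given the past, then $\PP[\sum_i Z_i\ge J\mu+a]\le\exp(-a^2/(2Jb^2))$ for $a>0$. We write $\ln^+z=\max\{0,\ln z\}$, and we use
\begin{equation}\label{eq:logsum}
\sum_{j\ge1}\ln^+(x/j)=\ln(x^x/x!)\le x.
\end{equation}

A slot contains at most $\Lambda$ assignments and at most $\Lambda$ transmissions. Hence every queue, and therefore every bottleneck, changes by at most $\Lambda$ during a slot. In the definition of a bottleneck, paths may be replaced by walks or by simple paths. In a bounded frame we have at all moments
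\begin{equation}\label{eq:N}
N_u^p\le x+\Lambda+\Lambda D\le2x.
\end{equation}

The first lemma rests on the one-sided Hardy--Littlewood maximal inequality, whose short proof we include.

\begin{lemma}\label{lem:max}
Let $t_1\le\dots\le t_J$ be slots of the frame, with $J\le\Lambda x$. Let $0\le b_j\le x$, and let $k_j\ge0$ be integers such that
\begin{equation}\label{eq:maxhyp}
b_j\le2\Lambda\,(t_j-t_{j-1-k_j}+1)\qquad\text{whenever } j-1-k_j\ge1.
\end{equation}
Then $\sum_j(\psi(b_j)-\psi(k_j))^+=O(x)$.
\end{lemma}

\begin{proof}
Put $t_i=s-x$ for $i\le0$. The inequality in \eqref{eq:maxhyp} then holds for every $j$. With $G_j=\sup_{k\ge1}(t_j-t_{j-k})/k$, it gives
\[
1+b_j\le5\Lambda(1+k_j)\max\{1,G_j\}.
\]
Fix $\theta>0$. Take the largest $j$ with $G_j>\theta$, and a $k$ with $k<(t_j-t_{j-k})/\theta$. Repeat this among the positive indices that are at most $j-k$. The resulting intervals $(j-k,j]$ are disjoint and cover all $j$ with $G_j>\theta$. Their total length is at most $(t_J-t_0)/\theta\le2x/\theta$. Therefore
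\[
\sum_j\ln^+G_j=\int_1^\infty\#\{j:G_j>\theta\}\,\frac{d\theta}{\theta}\le2x,
\]
and the sum in the lemma is at most $\Lambda x\ln(5\Lambda)+2x$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $H\ge\psi(x)+M$ be an integer. During any period in which $Q\le x$, each queue transmits in at least one of any $H$ consecutive active slots.
\end{lemma}

\begin{proof}
Suppose that the queue of $p$ on $e$ does not. It stays nonempty, so these slots, numbered $1,\dots,H$, are consecutive among the slots in which $e$ has positive capacity. Suppose that $p'$ ranks first in slots $i<i'$. It transmits in slot $i$, so in slot $i'$ we have $\tau_e^{p'}\le i'-i-1$, whereas $\tau_e^p\ge i'-1$. Hence $i\le W_e^{p'}\le\psi(x)$. It follows that the slots with $i>\psi(x)$ have distinct first-ranked prefixes, all different from $p$. This gives $H\le\psi(x)+M-1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

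We omit the prefix when it is fixed. We first show that the counters are seldom too small.

\begin{lemma}\label{lem:small}
Fix a prefix and a face $e=(u,v)$. In a bounded frame, each of the following sums is $O(x)$. The counters are read just before the assignment or transmission in question.
\begin{enumerate}
\item[(i)] The sum of $(\psi(B_e)-\psi(\nu_e))^+$ over the assignments to $e$.
\item[(ii)] The sum of $(\psi(B_v)-\psi(U_e))^+$ over the transmissions on $e$.
\item[(iii)] The sum of $(\psi(B_e)-\psi(N_u))^+$ over those assignments to $e$ for which $B_e>B_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, let $t_j$ be the slot of the $j$-th event of the sum and $k_j$ the value of the counter. We verify \eqref{eq:maxhyp}, so assume $j-1-k_j\ge1$.

(i) Let $i=j-1-k_j$. By the definition of $\nu_e$, the $i$-th entry is answered. Its interest has therefore followed a walk that starts with $e$ and reached a repository before slot $t_j$. By FIFO, at the beginning of slot $t_j$ every queue on this walk holds only interests that joined it in slot $t_i$ or later. Hence $B_e(t_j)\le\Lambda(t_j-t_i)$.

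(ii) The entry of the $i$-th transmission is answered, where $i=j-1-k_j$. The same argument, applied to its walk from $v$, gives $B_v(t_j)\le\Lambda(t_j-t_i)$.

(iii) The preceding $k_j+1$ events cannot belong to distinct unserved interests, since all of these would be counted in $N_u$. So for some $i$ with $j-1-k_j\le i<j$, the interest of the $i$-th event has since been served or has returned to $u$. Consider its walk from that assignment to the repository or back to $u$. All interests that were in a queue of this walk at the beginning of slot $t_i$ have been transmitted in the slots $t_i,\dots,t_j$. Hence
\[
B_e(t_i)\le\max\{\Lambda(t_j-t_i+1),\,B_u(t_i)\}.
\]
Since $B_e(t_i)>B_u(t_i)$, we get $B_e(t_i)\le\Lambda(t_j-t_i+1)$. It follows that $B_e(t_j)\le2\Lambda(t_j-t_i+1)$, which implies \eqref{eq:maxhyp}.
\end{proof}

Next we show that the counters are seldom too large. For a fixed prefix, a \emph{stream at $v$} is either the sequence of assignments made by $v$ in the frame, or the sequence of transmissions in the frame on one link into $v$. Put
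\begin{equation}\label{eq:k}
K_v(t)=H\big(nB_v(t)+\Lambda(D+1)+1\big),\qquad\text{so that}\quad \ln K_v(t)\le\pi_v(t)+\ln H+O(1).
\end{equation}

\begin{lemma}\label{lem:large}
Outside an event of probability at most $M(n+m)m^n\Lambda x\exp(-\alpha H)$, the following holds if the frame is bounded. At any moment of a slot $t$ of the frame, among any $K_v(t)$ consecutive past elements of a stream at $v$, one belongs to an interest that is answered at every router which assigned it.
\end{lemma}

\begin{proof}
Fix a stream at $v$ and a simple path $\gamma$ from $v$ to a repository. The path is empty if $v$ is a repository. Call an element \emph{faithful} if, from that visit to $v$ until the end of the frame, its interest is assigned only to the successive links of $\gamma$.

We can generate each assignment from an independent pair $(\xi,f)$, where $\xi$ is uniform on $[0,1]$ and $f$ is a uniform face. The router explores, and uses $f$, when $\xi\le\eps$. For each $j\le\Lambda x$, draw in advance one such pair for the tail of every link of $\gamma$. Let the interest of the $j$-th element use these pairs for as long as it follows $\gamma$. All other assignments use fresh pairs.

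An interest cannot return to $v$ while following $\gamma$, so it never has two sets of pairs at once. Each pair is used at most once, and the past determines which pair is used next. The process therefore has the correct law.

Mark $j$ if all its pairs select the links of $\gamma$ and have $\xi\le1/\ln(3+2x)$. The marks are independent, and each has probability at least $\alpha$. By \eqref{eq:N}, marked elements are faithful in a bounded frame. So the probability that the frame is bounded and some $H$ consecutive elements include no faithful one is at most $\Lambda x\exp(-\alpha H)$. This event concerns only the trajectory, and not the way we generated it. We may thus take a union bound over at most $M(n+m)$ streams and at most $m^n$ paths for each.

Suppose that none of these events occurs, and let $\gamma$ attain $B_v(t)$. Any $K_v(t)$ consecutive past elements include at least $nB_v(t)+\Lambda(D+1)+1$ faithful ones, and these belong to distinct interests. At most $\Lambda$ of them occurred in slot $t$. At the beginning of slot $t$, each of the others has been served or waits on $\gamma$. At most $nB_v(t)$ wait on $\gamma$, and at most $\Lambda D$ were served in the slots $t-D,\dots,t-1$. So one was served before slot $t-D$, and it is answered.
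\end{proof}

For the $i$-th assignment of the frame in the whole network, let $Z_i=\min\{\psi(N_u^p),\psi(2x)\}$ if it explores. Let $Z_i=0$ if it does not explore or does not exist. The conditional mean of $Z_i$ is at most $1$, by the choice of $\eps$. By Azuma's inequality, $\sum_{i\le\Lambda x}Z_i\le2\Lambda x$ except with probability at most $\exp(-x/(2\psi(2x)^2))$. In a bounded frame this says that
\begin{equation}\label{eq:explore}
\sum_{\text{exploring assignments}}\psi(N_u^p)\le2\Lambda x.
\end{equation}
From now on, assume that the frame is bounded and that \eqref{eq:explore} and the conclusion of Lemma~\ref{lem:large} hold. We show that $\Reg=O(x\ln H)$. Note that $H\ge3$.

\paragraph{Exploring assignments.}
The regret is zero unless $B_e>B_u$. In that case it is at most $(\psi(B_e)-\psi(N_u))^++\psi(N_u)$. By Lemma~\ref{lem:small}(iii) and \eqref{eq:explore}, the total is $O(x)$.

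\paragraph{Greedy assignments.}
Consider the $j$-th assignment of a given prefix at $u$ in the frame. Suppose that it is greedy, occurs in slot $t$ and chooses $e$. If $j>K_u(t)$, one of the preceding $K_u(t)$ assignments is answered. The index of its face is below $K_u(t)$, and hence so is $\nu_e$. By \eqref{eq:k}, the regret is at most
\[
(\psi(B_e)-\psi(\nu_e))^++\ln H+O(1).
\]
If $j\le K_u(t)$, then by \eqref{eq:k} the regret is at most
\[
\psi(x)-\pi_u\le\ln^+(x/j)+\ln H+O(1).
\]
By Lemma~\ref{lem:small}(i) and \eqref{eq:logsum}, the total is $O(x\ln H)$.

\paragraph{Scheduling.}
Fix $e=(u,v)$ and omit the subscript $e$. Only slots with $c(t)>0$ and $y(t)>0$ contribute. In such a slot, let $p^*$ attain $y$, and let $p$ be the prefix ranked first. Both queues are active. If $q^p\ge c(t)$, all transmissions are of prefix $p$. Otherwise $g^p\le\psi(\Lambda)$. In both cases the regret is at most $\Lambda(g^{p^*}-g^p)+O(1)$. We write
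\begin{equation}\label{eq:three}
g^{p^*}-g^p=(g^{p^*}-W^{p^*})+(W^{p^*}-W^p)+(W^p-g^p).
\end{equation}
For every prefix we have $g=(\psi(q)-\psi(B_v))^+$ and
\begin{equation}\label{eq:W}
(\psi(q)-\psi(U))^+\le W\le(\psi(q)-\psi(U))^++\ln2.
\end{equation}

For the first term of \eqref{eq:three}, let $t$ be the $i$-th active slot of $p^*$ in the frame, and let all quantities refer to $p^*$. If $i>HK_v(t)$, then by Lemma~\ref{lem:gap} the queue has already made $K_v(t)$ transmissions in the frame. Lemma~\ref{lem:large} gives $U<K_v(t)$. By \eqref{eq:W} and \eqref{eq:k},
\[
g-W\le(\psi(U)-\pi_v)^+\le\ln H+O(1).
\]
If $i\le HK_v(t)$, then
\[
g-W\le\psi(x)-\pi_v\le\ln^+(x/i)+2\ln H+O(1).
\]
By \eqref{eq:logsum}, applied to each prefix, the first terms sum to $O(x\ln H)$.

The second term is at most $\min\{\tau^p,\psi(x)\}$, because $p$ ranks first. For the first slot of the frame in which $p$ ranks first, we use the bound $\psi(x)$. In each later such slot, $\tau^p$ is at most the time since the previous one. So the second terms sum to at most $M(\psi(x)+x)$.

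By \eqref{eq:W}, the third term is at most $\ln2+(\psi(B_v^p)-\psi(U^p))^+$. Prefix $p$ transmits in this slot, so the third terms sum to $O(x)$ by Lemma~\ref{lem:small}(ii). Summing over the links completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

Two deterministic lemmas connect the regret with the backlog. Define
\[
\Psi(t)=\sum_{v,p}A_v^p(t)\pi_v^p(t)-\sum_ec_e(t)y_e(t).
\]

\begin{lemma}\label{lem:drift}
In a bounded frame,
\[
\big(Q(s+L)-Q(s)\big)\ln x\le\sum_{t=s}^{s+L-1}\Psi(t)+\Reg+O(x).
\]
\end{lemma}

\begin{proof}
Consider the following function of the queue lengths:
\[
\Phi=\sum_p\ \sum_{e=(u,v)\in E_p}\ \sum_{i=1}^{q_e^p}\psi\big(\max\{i,B_v^p\}\big).
\]
We follow it one operation at a time, reading $B_e^p$ just before the operation. Removing an interest from the queue of $p$ on $e$ deletes a term equal to $\psi(B_e^p)$ and increases no bottleneck. So $\Phi$ falls by at least $\psi(B_e^p)$.

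Adding an interest, with the bottlenecks frozen, creates a term of at most $\psi(B_e^p)+1$. Then some bottlenecks of prefix $p$ rise by one. If $B_v^p$ rises from $B$ to $B+1$, then on each link into $v$ at most $B$ terms change, each by at most $1/(1+B)$. So $\Phi$ rises by at most $\psi(B_e^p)+1+m$ in all.

Reading $B_e^p$ at the beginning of the slot instead changes $\psi(B_e^p)$ by at most $\psi(\Lambda)$. Hence
\[
\Phi(t+1)-\Phi(t)\le\sum_{\text{assignments}}\psi(B_e^p(t))-\sum_{\text{transmissions}}\psi(B_e^p(t))+O(1).
\]
An assignment at $v$ contributes $\pi_v^p$ plus its forwarding regret. A transmission on $e$ into $v$ contributes $-\pi_v^p-g_e^p$. The assignments at $v\notin R_p$ correspond one to one to the new interests at $v$ and the transmissions into $v$, and $\pi_v^p=0$ on $R_p$. The right-hand side is therefore $\Psi(t)$, plus the regrets of slot $t$, plus $O(1)$.

Finally, suppose $Q\le x$. Then $\Phi\le Q\psi(x)\le Q\ln x+x$. Also $\ln q!\ge q\ln q-q\ge q\ln x-x$ for every queue length $q$, so $\Phi\ge Q\ln x-mMx$. Summing over the frame gives the lemma.
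\end{proof}

\begin{lemma}\label{lem:block}
Let $I$ be an interval of at most $w$ slots in a bounded frame, with first slot $t'$. Suppose that all but $d$ of the new interests of $I$ have a flow whose load on every link $e$ is at most $\sum_{t\in I}c_e(t)-b$, where $b\ge0$. Then
\[
\sum_{t\in I}\Psi(t)\le d\,\psi(x)-b\,\psi\Big(\frac{Q(t')}{mM}\Big)+O(|I|\ln(2w)).
\]
\end{lemma}

\begin{proof}
Within $I$, each $\pi_v^p$ and $y_e$ differs from its value at $t'$ by at most $2\psi(\Lambda w)$. We freeze them at $t'$, at a cost of $O(|I|\ln(2w))$. By \eqref{eq:dual}, every path $\gamma$ in $E_p$ from $v$ to $R_p$ satisfies $\pi_v^p\le\sum_{f\in\gamma}y_f$. Summing this over the flow gives
\[
\sum_{t\in I}\sum_{v,p}A_v^p(t)\pi_v^p\le d\,\psi(x)+\sum_e\Big(\sum_{t\in I}c_e(t)-b\Big)y_e.
\]
Let the longest queue at $t'$ be that of $p$ on $e=(u,v)$. A simple path $\gamma$ from $v$ to $R_p$ does not contain $e$. Hence
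\[
\psi\Big(\frac{Q(t')}{mM}\Big)\le\psi(B_e^p)=g_e^p+\pi_v^p\le y_e+\sum_{f\in\gamma}y_f\le\sum_fy_f.\qedhere
\]
\end{proof}

\paragraph{A large backlog decreases.}
Let $\beta=\delta/(5\Gamma_0)$, where $\Gamma_0\ge2$ is the constant in \eqref{eq:contra} below, which does not depend on $\beta$. Call a number \emph{large} if it is at least $(2w/\delta)^{\Gamma_1/\delta}$. We can choose $\Gamma_1$, polynomial in $n,m,M,\Lambda,D$, so that every large $x$ satisfies
\[
2w\le x^\beta,\qquad 1/\alpha=(m\ln(3+2x))^n\le x^\beta,
\]
and so that $x^\beta$ exceeds the fixed polynomials in these parameters and $1/\delta$ that occur below.

For a large integer $k$, put $x=2k$, $L=\lfloor k/(2\Lambda)\rfloor\ge x/(8\Lambda)$ and $H=\lceil x^{3\beta}\rceil$. For $t_1\ge L$, consider the event
\[
\mathcal B(t_1,k)=\{Q(t_1)=k,\ \ Q(t_1-L)\le k+\delta L/4\}
\]
and the frame with $s=t_1-L$. On this event the backlog stays in $[k/2,3k/2]$ during the frame, so the frame is bounded.

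The frame contains at most $L/w$ whole blocks. By Azuma's inequality, at most $\delta L/(8\Lambda w)$ of them fail to be $\delta$-feasible, except with probability at most $\exp(-\delta^2L/(512\Lambda^2w))$. The number of slots outside whole feasible blocks is then at most
\[
\frac{\delta L}{8\Lambda}+2w\le\frac{\delta L}{4\Lambda}\le\frac L4.
\]
In those slots $\Psi(t)\le\Lambda\psi(x)$. To the feasible blocks we apply Lemma~\ref{lem:block} with $d=0$ and $b=\delta w$. This gives
\[
\sum_t\Psi(t)\le-\tfrac34\delta L\,\psi\Big(\frac{k}{2mM}\Big)+\tfrac14\delta L\,\psi(x)+O(x\ln(2w))\le-\tfrac12\delta L\ln x+O(x\ln(2w)).
\]
If the regret bound of Theorem~\ref{thm:local} also holds, Lemma~\ref{lem:drift} yields
\[
-\tfrac14\delta L\ln x\le-\tfrac12\delta L\ln x+O(x\ln(Hw)).
\]
Thus, for a polynomially bounded constant $\Gamma_0$,
\begin{equation}\label{eq:contra}
\delta\ln x\le\Gamma_0\ln(Hw).
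\end{equation}
But $Hw\le x^{4\beta}$, so \eqref{eq:contra} is false. Since $\alpha H\ge x^{2\beta}$, we conclude that
\begin{equation}\label{eq:B}
\PP[\mathcal B(t_1,k)]\le\eta(x,H)+\exp\Big(-\frac{\delta^2L}{512\Lambda^2w}\Big)\le\exp(-k^{2\beta}/2).
\end{equation}

\paragraph{The tail of the backlog.}
Let $z$ be large and suppose that $Q(t)\ge z$. Choose $t_1\le t$ to maximize $Q(t_1)-\delta(t-t_1)/4$, and put $k=Q(t_1)$. Comparison with $t$ gives $k\ge z$ and $t-t_1\le4k/\delta$. Since the network starts empty, $t_1\ge k/\Lambda\ge L$. Comparison with $t_1-L$ shows that $\mathcal B(t_1,k)$ occurs. By \eqref{eq:B},
\begin{equation}\label{eq:tail}
\PP[Q(t)\ge z]\le\sum_{k\ge z}\Big(\frac{4k}\delta+1\Big)\exp(-k^{2\beta}/2)\le\exp(-z^\beta).
\end{equation}

\paragraph{The tail of the delay.}
Consider the $i$-th new interest of slot $t$, and let $x$ be a large integer. By \eqref{eq:tail} and Azuma's inequality, the following both hold except with probability at most $(x^2+1)\exp(-x^\beta)+\exp(-x^2/(32w))$:
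\begin{itemize}
\item $Q\le x$ at the beginning of each of the slots $t,\dots,t+x^2$;
\item the slots $t+1,\dots,t+x^2$ contain at least $x^2/(4w)$ feasible blocks.
\end{itemize}
Assume this, and put $H_0=\lceil\psi(x)\rceil+M$. By Lemma~\ref{lem:gap}, a stay of the interest in one queue lasts at most $xH_0$ active slots of this period. In a feasible block every link has positive capacity in some slot, so one stay meets at most $xH_0+2$ of these blocks. If the interest is unserved after slot $t+x^2$, it has therefore been assigned at least
\[
\frac{x^2}{4w(xH_0+2)}\ge n\lceil\sqrt x\,\rceil
\]
times.

Split its assignments into groups of $n$. At the start of each group, fix a simple path to a repository and draw the pairs for that path, as in Lemma~\ref{lem:large}. With conditional probability at least $\alpha$ the group is marked. By \eqref{eq:N}, the interest then follows that path, which has fewer than $n$ links, so the group is not completed in this period. The probability that $\lceil\sqrt x\,\rceil$ groups are all unmarked is at most $\exp(-\alpha\sqrt x)$.

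Altogether, the delay exceeds $x^2+D$ with probability at most $\exp(-x^\beta/2)$. Taking $x=\lfloor\sqrt z/2\rfloor$ and enlarging $\Gamma$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

Since $S_\sigma^*(T)\le\Lambda T$, the claim is trivial, for a suitable $\Gamma$, when $\ln T$ is below any fixed polynomial in $n,m,M,\Lambda,D$. Otherwise take
\[
s=0,\qquad L=T,\qquad x=\Lambda T,\qquad H=\big\lceil(m\ln(3+2x))^{n+2}\big\rceil.
\]
The frame is always bounded, the conditions of Theorem~\ref{thm:local} hold, and $\eta(x,H)\le1/T$. So $\Reg=O(T\ln\ln T)$ with probability at least $1-1/T$. The rest of the argument is deterministic.

Fix $\sigma$ and an optimal controller, and put $w=\lceil\sigma\ln T\rceil$. Split the frame into blocks of $w$ slots, the last of which may be shorter. Consider the interests that arrive and are served by the controller within one block. Their routes, with loops erased, form a flow within the capacities of that block. Every other interest served by the controller is in its network at one of at most $T/w$ boundaries between blocks. There are at most $\sigma T/w\le T/\ln T$ such interests.

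Let $A$ be the total number of arrivals in the frame. Lemma~\ref{lem:block} with $b=0$ and Lemma~\ref{lem:drift} give
\[
Q(T)\ln x\le\Big(A-S_\sigma^*(T)+\frac T{\ln T}\Big)\psi(x)+O\big(T\ln(\sigma\ln T)\big).
\]
Now use $\psi(x)\le\ln x+1$, $A\le\Lambda T$ and $Q(T)=A-S(T)$, and divide by $\ln x\ge\ln T$. \qed

\subsection{Proof of Theorem \ref{thm:fifo}}

The notation of this subsection is independent of the preceding proofs. Put
\[
k=\lceil1/\rho\rceil,\qquad h=128k^2,\qquad\lambda=4h,\qquad C=k\lambda.
\]

\paragraph{The network.}
Router $u$ has links to $v_1$ and $v_2$. The two \emph{gates} $(v_1,r_1)$ and $(v_2,r_1)$ lead to the chain
\[
r_1\to r_1'\to r_2\to r_2'\to\dots\to r_h\to r_h'\to r_{h+1}\to R,
\]
where $R$ is the repository of both prefixes. Write $e_i=(r_i,r_i')$ for $1\le i\le h$, and $e_{h+1}=(r_{h+1},R)$. Prefix 1 may use either gate, and then follows the chain. Prefix 2 goes from $r_i$ over $e_i$, then over a direct link $(r_i',r_{h+1})$, and then over $e_{h+1}$. It never visits $u$, $v_1$ or $v_2$, where we give it one face each.

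In each slot a link is either \emph{fast}, with capacity $C$, or \emph{slow}, with capacity $1$. It is fast unless we say otherwise. The links leaving $u$ and the routers $r_i'$ are always fast and receive at most $C$ interests per slot. They therefore transmit each interest in the slot after its assignment.

\paragraph{The input.}
Let $a_j=2\cdot4^j$, $L_j=8hka_j$ and $w=kL_0$. The only arrivals of the first block are $CL_0$ interests of prefix 2 at $r_{h+1}$, in its last slot. Rounds $j=0,1,\dots$ follow. With $a=a_j$ and $L=L_j$, round $j$ has these stages.
\begin{itemize}
\item \emph{The blind stage}, of $L$ slots. A fresh fair coin selects a gate, which we call $e_0$. This gate is slow. In each slot, $\lambda$ interests of prefix 1 arrive at $u$.
\item \emph{Stages $i=0,\dots,h$}, of $\ell_i=(2h-i)a$ slots each. The links $e_0,\dots,e_h$ are slow, except for $e_i$. If $i\ge1$, then $\lambda$ interests of prefix 2 arrive at $r_i$ in each slot.
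\item \emph{The closing stage}, of $20ha$ slots. Only $e_{h+1}$ is slow, and nothing arrives.
\end{itemize}

\paragraph{Proof of (a) and (b).}
The first block uses the fraction $1/k$ of the capacity of $e_{h+1}$. In each later slot, the at most $\lambda=C/k$ new interests have a permitted path of fast links. This proves (a).

For (b), let $u$ always choose the gate that is currently fast. After the first block, at most $c_e(t)$ new interests of slot $t$ have $e$ on their route. We use induction over the links in topological order. Suppose that the links before $e$ never hold more than $Y$ interests in total. Let $X_e(t)$ count the interests in the network that have yet to cross $e$. If the queue of $e$ holds at least $C$ interests, it transmits $c_e(t)$ of them, so $X_e$ does not increase. Otherwise $X_e(t+1)\le Y+C+\lambda$. Hence $X_e$ is bounded, and so is the queue of $e$.

\paragraph{Proof of (c).}
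Call round $j$ \emph{primed} if, at its beginning, $e_{h+1}$ holds at least $CL_j$ interests and no other link holds an interest of prefix 2. Round $0$ is primed. We show that, given any history in which round $j$ is primed, round $j+1$ is primed with probability at least $1/2$.

During the blind stage, the interests served are exactly the first $CL$ in the queue of $e_{h+1}$. So the observations and decisions of $u$ in this stage do not depend on the coin. With probability at least $1/2$, at least half of the interests of the first $L-1$ slots are sent to $e_0$. Assume that this happens. At the end of the stage, $e_0$ then holds at least
\[
\lambda(L-1)/2-L\ge\lambda L/4=C\ell_0
\]
interests.

We claim that, at the beginning of stage $i$, link $e_i$ holds at least $C\ell_i$ interests, all of prefix 1. We have just shown this for $i=0$. If it holds for some $i<h$, then $e_i$ transmits $C$ interests of prefix 1 in every slot of stage $i$. The slow link $e_{i+1}$ receives at least $C(\ell_i-1)$ of them during the stage and transmits at most $\ell_i$. It has received nothing of prefix 2 in this round. Since $C+\ell_i\le Ca/2+2ha\le Ca$, it is left with at least $C(\ell_i-a)=C\ell_{i+1}$ interests. This proves the claim.

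For $i\ge1$, the $\lambda\ell_i\ge\lambda ha$ interests of prefix 2 that arrive in stage $i$ wait behind these $C\ell_i$ interests. They are all still in $e_i$ when the stage ends. In stages $i+1,\dots,h$, link $e_i$ is slow and transmits at most $2h^2a=\lambda ha/2$ interests. So at the beginning of the closing stage, $e_1,\dots,e_h$ together hold at least $\lambda h^2a/2$ interests of prefix 2.

At most $2\lambda L=16haC$ interests of prefix 1 have arrived since time $0$. Each of $e_1,\dots,e_h$ holds at most $2haC$ interests of prefix 2. Hence every remaining interest of prefix 2 reaches $e_{h+1}$ within $18ha+1\le20ha$ slots. At the end of the closing stage, $e_{h+1}$ holds at least
\[
\lambda h^2a/2-20ha\ge\lambda h^2a/4=4CL=CL_{j+1}
\]
interests, and round $j+1$ is primed.

Round $j$ is therefore primed with probability at least $2^{-j}$. It begins at a deterministic time $t_j\le c\,4^j$, where $c$ depends only on $\rho$. Thus
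\[
\EE[Q(t_j)]\ge2^{-j}CL_j\ge2^j\ge\sqrt{t_j/c},
\]
which proves (c). \qed

\end{document}
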